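# When Do Sample ROC Curves Cross? Dominance Probabilities for Estimated Predictive Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The receiver operating characteristic (ROC) curve of a correctly specified binary response model lies above the curve of every competitor. We ask how likely it is that the curves plotted from the estimation sample show this. Consider any fixed number of fitted models with strictly ordered population curves and tail independent indices. The probability that the sample curves are ordered converges to an explicit product, with one factor for each pair of models and each endpoint of the curve. In a standard logit design the limit is only 0.051. We then let the number of predictors grow. For nested least squares fits with Gaussian predictors, the joint law of the in-sample curves given the R-squareds is free of the parameters and of the dimension. This yields the dominance probability for the whole curve and a sharp threshold on any interior range. The number of pure noise predictors needed to make the larger model dominate is of order $n^{1/3}(\log n)^{2/3}$ on an interior range and of order $n/\sqrt{\log n}$ on the whole curve.

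*Keywords:* ROC curve, dominance, estimation effect, non-colliding random walks, overfitting

*JEL codes:* C25, C38, C46, C52

## 1 Introduction

Dominance is the strongest way in which one predictive index can improve on another. If its ROC curve is higher everywhere, it is the better index whatever the costs of false alarms and misses. By the Neyman–Pearson lemma, the true conditional probability of the outcome dominates all other indices (McIntosh and Pepe 2002). It is therefore tempting to fit several models, plot their curves, and read a crossing as a sign that no model is uniformly best.

Hsu and Lieli (2021) extend the functional limit theory of Hsieh and Turnbull (1996) to indices estimated in-sample, and use it to test the null hypothesis of dominance. Their results leave a more basic question open. If the population curves are ordered, what is the probability that the plotted curves are? A root-$n$ approximation cannot answer this, because all ROC curves meet at $(0,0)$ and $(1,1)$. Nor can it tell whether estimation alone can produce an ordering.

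Our main result answers the first question. Let $L$ models have strictly ordered population curves, and let $\rho^+_{jl},\rho^-_{jl}\in[0,1]$ be the ratios of the slopes of curves $j$ and $l$ at the two endpoints. We show that
$$
\mathbb P\big(\widehat R_1\le\dots\le\widehat R_L\text{ on }[0,1]\big)\to\prod_{j<l}(1-\rho^+_{jl})(1-\rho^-_{jl}).
$$
The limit is the product of all pairwise dominance probabilities, although the pairwise events are tied together by transitivity. When the predictors are continuously distributed on a box, it is strictly below one even if a correct model is compared with one that omits a relevant variable.

Our second contribution concerns predictors that are weak or numerous. For nested least squares fits with Gaussian predictors we give an exact finite sample representation of the in-sample curves. The product formula continues to hold, in any dimension, with ratios computed from the R-squareds. On an interior range of false positive rates the dominance probability instead jumps from zero to one at a threshold, whose constant we find. Thus a relevant predictor can fail to produce dominance however large the sample, while $o(n)$ irrelevant ones can produce it with probability approaching one.

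The results have limitations. The product formula requires tail independence of the indices and can fail without it. The results for growing dimension are proved only for Gaussian predictors and least squares. They are expressed in powers of $\log n$ and may be inaccurate in moderate samples.

The closest earlier work is Nair, Shepp and Klass (1986). They show that the number of crossings of two empirical distribution functions is asymptotically a sum of independent geometric variables, governed by density ratios at the points where the population functions meet. Our factor $1-\rho$ is the ROC counterpart of their law, and we use their idea of a local Poisson approximation. Here, however, both coordinates of each curve are empirical, all curves come from the same observations, and the indices are estimated. We also allow any number of curves, unbounded slopes, and growing dimension. Davidson and Duclos (2013) and Álvarez-Esteban et al. (2017) explain why the tails prevent one from establishing stochastic dominance over a whole support. Demler et al. (2012) and Heller et al. (2017) study nested models through the area under the curve. The non-collision formula that we use belongs to the theory begun by Karlin and McGregor (1959); see O'Connell (2003, Lemma 5.2). The argument for interior ranges follows the pattern of Kiefer (1970) and Stute (1982).

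Section 2 introduces the framework. Section 3 treats fixed models, and Section 4 weak and many predictors. Section 5 gives two applications and Section 6 concludes. Proofs are in the Appendix.

## 2 Dominance in the population and in the sample

### 2.1 The population curves

Let $Y\in\{0,1\}$ be the outcome and $X$ a vector of predictors. We call observations with $Y=1$ positives and the others negatives, and write $\mathbb P_y$ for probability given $Y=y$.

**Assumption 1.** The observations $(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. with $\pi=\mathbb P(Y=1)\in(0,1)$.

There are $L\ge2$ models. Model $j$ has fitted values $\widehat G_{ji}=G_j(X_i,\hat\beta_j)$ and a continuously distributed limiting index $G_j=G_j(X,\beta_j^*)$ with ROC curve $R_j$. Let $U_j$ be the survival function of $G_j$ evaluated at $G_j$. Thus $U_j$ is uniform, and $1[U_j\le u]$ is the cutoff rule that raises an alarm with probability $u$. Define
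$$
A_j(u)=\mathbb P(Y=0,\,U_j\le u),\qquad e_j(u)=\mathbb P(Y=0\mid U_j=u),\qquad \ell_j(u)=\frac{1-\pi}{\pi}\,\frac{1-e_j(u)}{e_j(u)}.
$$
Here $\ell_j(u)$ is the likelihood ratio of the index at that cutoff, which is also the slope of $R_j$.

The point of $R_j$ with alarm rate $u$ is $\big(A_j(u)/(1-\pi),\,(u-A_j(u))/\pi\big)$. It lies on a downward sloping line that depends only on $u$. Hence, for strictly increasing curves,
$$
R_j<R_l\text{ on }(0,1)\iff A_l<A_j\text{ on }(0,1).\tag{1}
$$
Dimitriadis et al. (2023) compare ROC curves along the same lines.

### 2.2 The sample curves

Let $n_1$ and $n_0$ be the numbers of positives and negatives. The sample curve $\widehat R_j(t)$ is the true positive rate of $\widehat G_j$ at the smallest cutoff whose false positive rate is at most $t$.

Sort the observations by decreasing $\widehat G_{ji}$, with negatives first among ties, and let $K_{ji}$ be the position of observation $i$. Among the first $k$ observations, let $H_j(k)$ count the positives (hits) and $F_j(k)=k-H_j(k)$ the negatives (false alarms). Then
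$$
n_1\widehat R_j(t)=\max\{H_j(k):F_j(k)\le n_0t\}.\tag{2}
$$
We call $H_j(k)-H_{j+1}(k)=F_{j+1}(k)-F_j(k)$ the *deficit* of model $j+1$ at $k$. The largest deficit is
$$
M_n=\max_{j<L}\ \max_{0\le k\le n}\,[H_j(k)-H_{j+1}(k)]\ \ge0 .
$$

**Lemma 1.** (i) $\widehat R_1\le\dots\le\widehat R_L$ on $[0,1]$ if and only if $M_n=0$.

(ii) Suppose that, at some pair of cutoffs, model $j+1$ has at least $m$ fewer hits and at least $m$ more false alarms than model $j$. Then $M_n\ge m$.

## 3 In-sample dominance: fixed models

### 3.1 Technical assumptions

**Assumption 2.** (i) $0<\ell_j(u)<\infty$ for $u\in(0,1)$.

(ii) The functions $\ell_j(u)$ and $1/\ell_j(1-u)$ are regularly varying as $u\to0$ and have limits in $(0,\infty]$.

(iii) For $j<l$ the following limits exist:
$$
\rho^+_{jl}=\lim_{u\to0}\frac{\ell_j(u)}{\ell_l(u)},\qquad \rho^-_{jl}=\lim_{u\to1}\frac{\ell_l(u)}{\ell_j(u)}.
$$

(iv) $R_1<\dots<R_L$ on $(0,1)$.

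Part (ii) holds whenever the endpoint slopes are finite and positive. It also allows the curves to start vertically and end horizontally. By (1), part (iv) implies $\rho^\pm_{jl}\le1$.

**Assumption 3.** Let $\mathcal T_{jy}(t)$ be the event that $G_j$ is below the $t$-quantile or above the $(1-t)$-quantile of its distribution given $Y=y$. For $j\ne l$ and $y=0,1$,
$$
\mathbb P_y\big(\mathcal T_{jy}(t)\cap\mathcal T_{ly}(t)\big)=o(t)\quad\text{as }t\to0.
$$

This is the usual notion of tail independence, imposed within each class. It allows strong correlation. For example, a bivariate normal law satisfies it for any correlation in $(-1,1)$.

**Assumption 4.** For every $\varepsilon>0$, with probability approaching one, the following holds for all $j,i,i'$: if $U_{ji'}\ge(1+\varepsilon)U_{ji}$ or $1-U_{ji}\ge(1+\varepsilon)(1-U_{ji'})$, then $\widehat G_{ji}>\widehat G_{ji'}$.

In words, estimation may reverse two observations only when their tail probabilities are nearly equal. No influence function or rate of convergence is required.

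### 3.2 The product formula

**Proposition 1.** Under Assumptions 1 to 4, for every integer $m\ge1$,
$$
\mathbb P(M_n<m)\to\prod_{1\le j<l\le L}\big[1-(\rho^+_{jl})^m\big]\big[1-(\rho^-_{jl})^m\big].\tag{3}
$$
For $m=1$, the left side is the probability that the sample curves are ordered on $[0,1]$.

**Remarks**

1. The sample displays the population ordering with probability approaching one if and only if all the ratios are zero.

2. Formula (3) also gives the depth of the crossings. If all ratios are below one, the largest deficit is a bounded number of observations with a geometric tail.

3. Assumption 4 does not specify where $\hat\beta_j$ comes from. Evaluating the models on a separate test sample therefore leads to the same limit.

4. Assumption 3 cannot be dropped. Let $G_1=Z+Y$ and $G_2=Z+2Y$, with $Z$ standard logistic and independent of $Y$. Then $\rho^\pm_{12}=\exp(-1)$, but $M_n=0$ in every sample.

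### 3.3 Bounded predictors

Let $p(x)=\mathbb P(Y=1\mid X=x)$ and $\operatorname{odds}(p)=p/(1-p)$.

**Proposition 2.** Suppose that $X$ has a continuous, strictly positive density on a compact box, and that $p$ is continuous on the box with values in $(0,1)$. Let index $j$ be a strictly increasing function of a linear combination of the subvector $X_{I_j}$, where $I_1,\dots,I_L$ are distinct and nonempty. Suppose that all estimated slopes converge in probability to nonzero limits. Let $p_j^+$ and $p_j^-$ be the values of $\mathbb P(Y=1\mid X_{I_j})$ at the vertices that maximize and minimize $G_j$.

(i) Assumptions 2(i)–(iii), 3 and 4 hold, with
$$
\rho^+_{jl}=\frac{\operatorname{odds}(p_j^+)}{\operatorname{odds}(p_l^+)},\qquad\rho^-_{jl}=\frac{\operatorname{odds}(p_l^-)}{\operatorname{odds}(p_j^-)}.
$$

(ii) Suppose also that $L=2$, that model 2 uses all the predictors, and that $p(X)$ is a strictly increasing function of $G_2$. Then Assumption 2(iv) holds, and the limiting probability of sample dominance lies strictly between zero and one.

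## 4 In-sample dominance: weak and many predictors

### 4.1 An exact representation

We now allow the distribution and the dimension of $X$ to change with $n$, keeping $\pi$ and $L$ fixed.

**Assumption 5.** Given $Y=y$, $X$ is normal with mean $\mu_y$ and nonsingular covariance matrix $\Sigma$. Model $j$ is the least squares regression of $Y$ on a constant and the first $d_j$ predictors, where $1\le d_1<\dots<d_L\le n-2$.

Suppose that both classes occur in the sample. For the first $d_j$ predictors, let $\hat\mu_j$ be the difference of the class means and $\widehat\Sigma_j$ the pooled within-class covariance matrix with divisor $n$. The sample Mahalanobis distance is $D_j=(\hat\mu_j'\widehat\Sigma_j^{-1}\hat\mu_j)^{1/2}$. It is a function of the R-squared $Q_j$ of the regression:
$$
\frac{Q_j}{1-Q_j}=\frac{n_0n_1}{n^2}D_j^2 .
$$

Write $\mathbf Y=(Y_1,\dots,Y_n)'$ and let $\zeta_1,\dots,\zeta_L$ be independent $N(0,I_n)$ vectors, independent of the data. Apply the Gram–Schmidt procedure to $\mathbf 1,\mathbf Y,\zeta_1,\dots,\zeta_L$, and let $\tilde\zeta_1,\dots,\tilde\zeta_L$ be the last $L$ vectors, scaled to length $\sqrt n$.

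**Proposition 3.** Suppose that Assumptions 1 and 5 hold, and put $D_0=0$. Given $\mathbf Y$ and $D_1,\dots,D_L$, the vectors of fitted values have, up to increasing affine transformations, the joint law of
$$
D_j\mathbf Y+\frac1{D_j}\sum_{l\le j}(D_l^2-D_{l-1}^2)^{1/2}\,\tilde\zeta_l,\qquad j=1,\dots,L.\tag{4}
$$

The proof is a classical invariance argument of the kind found in Eaton (1983). It follows that, once the R-squareds are known, the in-sample curves carry no information on whether the fit comes from one relevant predictor or from many irrelevant ones.

### 4.2 Dominance along the whole curve

**Assumption 6.** $D_1\to_p\delta\in(0,\infty)$ and $D_L=O_p(1)$.

**Proposition 4.** Under Assumptions 1, 5 and 6, for every integer $m\ge1$,
$$
\mathbb P(M_n<m\mid\mathbf Y,D_1,\dots,D_L)-\prod_{j<l}\Big[1-\exp\big\{-m(D_l-D_j)\sqrt{2\log n}\big\}\Big]^2\to_p0 .
$$

**Remarks**

1. Nothing is assumed about the added predictors beyond Assumptions 5 and 6. They may be strong, weak or irrelevant, and their number may be proportional to $n$.

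2. The expression is (3) with the slopes evaluated at alarm rates $1/n$ and $1-1/n$. Dominance along the whole curve requires gains in fit of order $(\log n)^{-1/2}$.

### 4.3 Dominance on an interior range

A natural response to crossings near the endpoints is to restrict the comparison to $T=[t_L,t_U]$, where $0<t_L<t_U<1$. Let $L=2$, and define $\theta>0$ and the partial R-squared $B$ by
$$
\theta^2=1-\frac{D_1^2}{D_2^2}=\frac{B}{Q_2},\qquad B=\frac{Q_2-Q_1}{1-Q_1}.\tag{5}
$$
Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function, and put $z_t=\bar\Phi^{-1}(t)$. Define
$$
w(a)=\frac1{(1-\pi)\phi(a)}+\frac1{\pi\phi(a-\delta)},\qquad w_T=\max_{t\in T}w(z_t),\qquad C_T=\frac{16\,\phi(0)\,w_T}{3\delta^2}.
$$

**Proposition 5.** Under Assumptions 1, 5 and 6, for every $\varepsilon>0$,
$$
\mathbb P\big(n\theta^3\ge(1+\varepsilon)C_T\log n\ \text{ and }\ \widehat R_2(t)\le\widehat R_1(t)\text{ for some }t\in T\big)\to0,
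$$
$$
\mathbb P\big(n\theta^3\le(1-\varepsilon)C_T\log n\ \text{ and }\ \widehat R_2(t)\ge\widehat R_1(t)\text{ for all }t\in T\big)\to0 .
$$

**Remarks**

1. The gain from the larger model is of order $\theta^2$. The reshuffling of observations creates noise of order $\sqrt{\theta/n}$ at about $1/\theta$ nearly independent locations. The threshold balances the gain against the largest of these fluctuations.

2. The quantity $nB$ is the usual score statistic for the added predictors. Requiring dominance on $T$ amounts to comparing it with a multiple of $n^{1/3}(\log n)^{2/3}$, however many predictors were added.

## 5 Applications

### 5.1 Omitted predictors in a logit model

One of the simulation designs in Hsu and Lieli (2021) has independent predictors $X_1,X_2,X_3$, uniform on $[-0.5,1.5]$, and $p(X)=\Lambda(0.5X_1+0.25X_2+X_3)$, where $\Lambda$ is the logistic c.d.f. We compare the correct logit model with a logit model that omits one predictor.

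The limiting slopes of the smaller model are positive. Indeed, its first order conditions equate the covariance of the fitted probability and an included predictor $X_a$ with $\operatorname{Cov}(p(X),X_a)>0$. By independence, the former covariance has the sign of the slope on $X_a$.

Proposition 2 therefore applies. The probabilities $p_1^\pm$ are averages of $\Lambda$ over intervals and are available in closed form.

**Table 1.** Limiting probability that the correct model dominates in the sample

| Omitted predictor | Coefficient | $\rho^+_{12}$ | $\rho^-_{12}$ | Limit in (3), $m=1$ |
|---|---|---|---|---|
| $X_2$ | 0.25 | 0.772 | 0.776 | 0.051 |
| $X_1$ | 0.5 | 0.587 | 0.602 | 0.164 |
| $X_3$ | 1 | 0.331 | 0.371 | 0.420 |

The last column also bounds the limiting power of any procedure that declares dominance on $[0,1]$ only when the sample curves are ordered.

### 5.2 Dominance produced by noise

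**Proposition 6.** Suppose that Assumptions 1 and 5 hold with $L=2$. Let the predictors in model 1 have a fixed distribution, with population Mahalanobis distance $\delta>0$ and population R-squared $Q$. Let model 2 add $q$ predictors that are independent of these and of $Y$, where $1\le q=o(n)$.

(i) If $q\sqrt{\log n}/n\to c\in[0,\infty]$, then
$$
\mathbb P\big(\widehat R_2\ge\widehat R_1\text{ on }[0,1]\big)\to\Big[1-\exp\Big(-\frac{c\,\delta}{\sqrt2\,Q}\Big)\Big]^2 .
$$

(ii) Let $q_n^*=Q\,C_T^{2/3}\,n^{1/3}(\log n)^{2/3}$. The probability that $\widehat R_2\ge\widehat R_1$ on $T$ tends to zero if $\limsup q/q_n^*<1$, and to one if $\liminf q/q_n^*>1$.

When $q$ is of order $q_n^*$, expansion (B.4) below shows that the curves differ on $T$ by $O_p((\log n/n)^{2/3})$. This estimation effect is too small to appear in a root-$n$ limit, yet it decides which curve is on top.

## 6 Conclusions

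For fixed models, whether sample ROC curves cross is decided by a few observations at each end of the ranking, and the probability has a product form. For nested Gaussian models, the same probability is determined by the R-squareds, whether the improvement in fit is real or spurious. We have not obtained a formula for tail dependent indices, or an analog of Proposition 6 for a logit first stage.

# Appendix

## A Auxiliary technical lemmas

We abbreviate "with probability approaching one" as w.p.a.1. The notation $a\asymp b$ means that $a/b$ is bounded and bounded away from zero. The first lemma is known, and we include its short proof.

**Lemma A.1.** Let $o_1>\dots>o_b>0$. Let $F(k)$ be a random walk on $\mathbb Z^b$ with $F(0)=0$, whose steps are of one of two types:

(a) the coordinates are independent Bernoulli variables with odds $o_l$;

(b) exactly one coordinate increases by one, coordinate $l$ with probability proportional to $o_l$.

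Then
$$
\mathbb P\big(F_{l+1}(k)-F_l(k)<m\text{ for all }l,k\big)=\prod_{j<l}\big[1-(o_l/o_j)^m\big].
$$
If instead $b=2$ and $o_1=o_2$, the probability is zero.

**Proof.** Put $x_l=F_l+m(b-l)$. The event is that $x_1>\dots>x_b$ at all times. Define
$$
h(x)=\frac{\det[o_j^{x_l}]}{\prod_lo_l^{x_l}}=\sum_\sigma\operatorname{sgn}(\sigma)\prod_l\Big(\frac{o_{\sigma(l)}}{o_l}\Big)^{x_l}.
$$
Each product is a martingale. Its one-step multiplier has mean $\prod_l(1+o_{\sigma(l)})/(1+o_l)=1$ in case (a), and mean $\sum_lo_{\sigma(l)}/\sum_lo_l=1$ in case (b).

The logarithm of the product equals $\sum_{s<b}(x_s-x_{s+1})\sum_{l\le s}\log(o_{\sigma(l)}/o_l)$. The inner sums are nonpositive, and one is negative unless $\sigma$ is the identity. Hence $h$ is bounded on $\{x_1\ge\dots\ge x_b\}$ and tends to one when all gaps tend to infinity.

Gaps change by at most one per step. So when the strict order first fails, the weak order holds, two coordinates are equal and $h=0$. If it never fails, all gaps tend to infinity by the law of large numbers. By optional stopping the probability is $h(x(0))$, which Vandermonde's formula evaluates as stated. If $b=2$ and $o_1=o_2$, the gap is a symmetric nearest neighbor walk and hits zero. ∎

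The next lemma allows the distributions to depend on $n$. The labels are fixed, with $n_1/n\to\pi$. The vectors $(U_{1i},\dots,U_{Li})$ are independent, and identically distributed within each class. The functions $A_j(u)=(1-\pi)\mathbb P_0(U_j\le u)$ are continuous and strictly increasing, and $\pi\mathbb P_1(U_j\le u)=u-A_j(u)$.

Put $v_j(x)=A_j^{-1}(x/n)$, so that $nv_j(x)\ge x$. For a sequence $\bar u\le1/4$, consider the following conditions, required for every fixed $x>0$.

- (C1) Assumption 3 holds with $t=x/n$, and Assumption 4 holds.
- (C2) $v_j(x)=o(\bar u)$. For some fixed $\kappa$, $A_j(cu)\le c^\kappa A_j(u)$ whenever $c\ge1$ and $cu\le\bar u$.
- (C3) $x/(nv_j(x))\to e_j\in[0,1)$.
- (C4) $nA_{j+1}(v_j(x))\to\lambda_jx$, where $\lambda_j\in[0,1]$.
- (C5) $A_{j+1}\le\bar\lambda A_j$ on $(0,\bar u]$ for some fixed $\bar\lambda<1$.

Let $\rho_{j,j+1}=\lambda_j(1-e_j)/(1-e_{j+1})$ and $\rho_{jl}=\rho_{j,j+1}\cdots\rho_{l-1,l}$. Let $M_n^+$ be the largest deficit over $k\le n\bar u/2$.

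The *mirrored* problem replaces $(Y,U_j,\widehat G_j)$ by $(1-Y,1-U_j,-\widehat G_j)$. Its deficit at $k$ is the original deficit at $n-k$. Let $M_n^-$ be its counterpart of $M_n^+$.

**Lemma A.2.** (i) Under (C1)–(C5), $\mathbb P(M_n^+<m)\to\prod_{j<l}(1-\rho_{jl}^m)$. If the mirrored problem also satisfies the conditions, then $M_n^+$ and $M_n^-$ are asymptotically independent.

(ii) If $L=2$ and (C1)–(C4) hold with $\lambda_1=1$, then $M_n^+\to_p\infty$.

**Proof.** *Step 1: ranks.* Let $N(t)$ count the values in $[0,t]$ among $s$ independent uniforms. Since $N(t)/t$ is a reverse martingale, Kolmogorov's inequality gives
$$
\mathbb P\Big(\sup_{t\ge x/s}\Big|\frac{N(t)}{st}-1\Big|>\varepsilon\Big)\le\frac1{\varepsilon^2x}.
$$
Thus $\sup_t\{|N(t)-st|-\varepsilon st\}=O_p(1)$. By Assumption 4, w.p.a.1 each $K_{ji}$ lies between the numbers of observations with $U_j\le U_{ji}/(1+\varepsilon)$ and with $U_j\le(1+\varepsilon)U_{ji}$. Applying the bound within each class, we obtain for every $\varepsilon>0$, uniformly in $u$ and $i$,
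$$
\begin{aligned}
\big|\#\{i:Y_i=0,\,U_{ji}\le u\}-nA_j(u)\big|&\le\varepsilon nA_j(u)+O_p(1),\\
|K_{ji}-nU_{ji}|&\le\varepsilon nU_{ji}+O_p(1).
\end{aligned}\tag{A.1}
$$

*Step 2: localization.* Fix a small $\varepsilon$ and take $x$ large. By (A.1), with limiting probability as close to one as we like, for all $k\ge x$ and all $l,i$,
$$
U_{li}\le(1-2\varepsilon)k/n\ \Rightarrow\ K_{li}\le k\ \Rightarrow\ U_{li}\le(1+2\varepsilon)k/n .
$$
For $nv_j(x)\le k\le n\bar u/2$, conditions (C2) and (C5) then give
$$
F_j(k)-F_{j+1}(k)\ge\big[(1-\varepsilon)(1-2\varepsilon)^\kappa-\bar\lambda(1+\varepsilon)(1+2\varepsilon)^\kappa\big]\,nA_j(k/n)-O_p(1).
$$
The bracket is positive for small $\varepsilon$, and $nA_j(k/n)\ge x$. So the limiting probability of a positive deficit in this range tends to zero as $x\to\infty$.

Suppose that $\lambda_j=0$. The expected number of negatives with $U_{j+1}\le2v_j(x)$ tends to zero by (C2) and (C4). Hence model $j+1$ has no positive deficit for $k\le nv_j(x)$ either.

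Divide the models into maximal blocks of consecutive models linked by $\lambda_j>0$. It remains to study the deficits within each block over $k\le nv(x)$, where $v$ and $A$ belong to the first model of the block, and then to let $x\to\infty$. By (C4) and monotonicity, $nA_l(v(x))\to r_lx$ for each model $l$ in the block, where $r_l>0$ is the product of the intervening $\lambda_j$. Likewise $e_{j+1}=\lambda_je_j$ within a block.

*Step 3: Poisson limits.* We use a standard fact. For independent observations in a triangular array, counts in finitely many sets converge to independent Poisson variables if their means converge, each observation has vanishing probability of being counted, and the expected counts in pairwise intersections vanish.

Every set used below lies in a tail of one index and has probability $O(1/n)$ in the class concerned. By (C1), such tails for different models intersect with probability $o(1/n)$. The two tails of a single model are disjoint. Therefore all the limits below are jointly independent, across models, blocks and endpoints.

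Consider first a block in which $e_l>0$. The points $nU_{li}$ of the negatives and of the positives converge to Poisson processes with rates $e_l$ and $1-e_l$. So, ordered by $U_l$, the first labels are asymptotically i.i.d. and negative with probability $e_l$. Ratios of successive limit points exceed one almost surely, so by Assumption 4 the fitted ordering agrees w.p.a.1 on any fixed number of places. Thus $(F_l(k))_l$ converges to a walk of type (a) with $o_l=e_l/(1-e_l)$.

Now consider a block in which $e_l=0$. The points $nA(U_{li})$ of the negatives converge to Poisson processes with rates $r_l$. Here $nv(x)\to\infty$ for every $x>0$, so (A.1) and (C2) allow us to replace $U_{li}$ by $K_{li}/n$. Thus $x\mapsto(F_l(\lfloor nv(x)\rfloor))_l$ converges to independent Poisson processes. Their jump chain is a walk of type (b) with $o_l=r_l$.

In both cases $o_l/o_j=\rho_{jl}$, while $\rho_{jl}=0$ across blocks. Lemma A.1 gives (i). Part (ii) needs only Step 3 and the last assertion of Lemma A.1. ∎

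For the last lemma take two adjacent models from Section 4 and label them 1 and 2. Put $r=D_1/D_2$, $\theta=(1-r^2)^{1/2}$ and $\Delta=D_2-D_1=D_2\theta^2/(1+r)$.

**Lemma A.3.** (i) Under Assumptions 1 and 5, $\theta\ge n^{-3/5}$ w.p.a.1.

(ii) Fix labels with $n_1/n\to\pi$ and bounded distances. The two vectors in (4) are increasing affine transformations of
$$
\xi_i+dY_i\qquad\text{and}\qquad\eta_i+(d+\Delta)Y_i+\omega_i .\tag{A.2}
$$
Here the $(\xi_i,\eta_i)$ are i.i.d. standard bivariate normal with correlation $r$. Moreover, $d=D_1+O_p(n^{-1/2})$ and $\max_i|\omega_i|=O_p(\theta\sqrt{\log n/n})$.

(iii) Let $\psi(a)=\mathbb P(\xi\le a<\eta)=\mathbb P(\eta\le a<\xi)$. Then $\psi(a)\asymp\phi(a)\min(\theta,1/a)$ uniformly in $a>0$. As $\theta\to0$, $\psi(a)\sim\phi(0)\phi(a)\theta$ uniformly on compact sets.

**Proof.** (i) By (5), $\theta^2\ge B$, and $B$ is at least the partial R-squared of the first added predictor. Condition on $\mathbf Y$ and the predictors of model 1. That predictor is then normal, with a scalar covariance matrix and a mean in the span of $\mathbf 1$, $\mathbf Y$ and those predictors. Its partial R-squared is therefore distributed as $Z^2/(Z^2+\chi^2_{n-d_1-2})$, where $Z$ is normal with unit variance. Whatever the mean of $Z$, $\mathbb P(|Z|\le n^{-1/20})\le n^{-1/20}$. Since $\chi^2_{n-d_1-2}\le2n$ w.p.a.1, we get $B\ge n^{-6/5}$ w.p.a.1.

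(ii) Put $\xi=\zeta_1$ and $\eta=r\zeta_1+\theta\zeta_2$. Let $\bar\xi_y$ be the class means of $\xi$ and $\nu^2$ its pooled within-class variance, so that $\tilde\zeta_{1i}=(\xi_i-\bar\xi_{Y_i})/\nu$. Multiply both vectors in (4) by $\nu$, and add $\bar\xi_0$ to the first and $r\bar\xi_0$ to the second. This gives (A.2) with $d=\nu D_1-(\bar\xi_1-\bar\xi_0)$ and
$$
\omega_i=\theta(\nu\tilde\zeta_{2i}-\zeta_{2i})+\big[(\nu-1)\Delta+(1-r)(\bar\xi_1-\bar\xi_0)\big]Y_i .
$$
The class means, $\nu-1$, and the other Gram–Schmidt corrections are $O_p(n^{-1/2})$. Also $\max_i|\zeta_{li}|=O_p(\sqrt{\log n})$, and $\Delta$ and $1-r$ are $O(\theta^2)$. The bounds follow.

(iii) Both claims follow from the formula of Owen (1956),
$$
\psi(a)=2\phi(a)\int_0^{\theta/(1+r)}\frac{\phi(ax)}{1+x^2}\,dx .\qquad∎
$$

## B Proofs of the results in the main text

**Proof of Lemma 1.** (i) If $H_{j+1}\ge H_j$, then $F_{j+1}\le F_j$, and (2) gives $\widehat R_{j+1}\ge\widehat R_j$. Conversely, suppose that $H_{j+1}(k)<H_j(k)$, and put $t=F_j(k)/n_0$. Then $F_{j+1}(k)>n_0t$. So (2) gives $n_1\widehat R_{j+1}(t)\le H_{j+1}(k)<H_j(k)\le n_1\widehat R_j(t)$.

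(ii) Let the cutoffs give $k$ alarms in model $j$ and $k'$ in model $j+1$. If $k'\ge k$, then $H_{j+1}(k)\le H_{j+1}(k')\le H_j(k)-m$. If $k'<k$, then $F_{j+1}(k)\ge F_{j+1}(k')\ge F_j(k)+m$. ∎

**Proof of Proposition 1.** Condition on a sequence of labels with $n_1/n\to\pi$. Condition (C1) is assumed. By Assumption 2(ii), $e_j(u)$ is regularly varying and has a limit $e_j\in[0,1)$, which gives (C3). Karamata's theorem shows that $ue_j(u)/A_j(u)$ has a finite limit, which gives (C2) for a small fixed $\bar u$.

By Assumption 2(iii), $e_{j+1}(u)/e_j(u)$ has a limit $\lambda_j$ with $\rho^+_{j,j+1}=\lambda_j(1-e_j)/(1-e_{j+1})$. The ratio $A_{j+1}(u)/A_j(u)$ has the same limit, and $\lambda_j\le1$ by (1). This gives (C4). Also $\rho^+_{j,j+1}=1$ if and only if $\lambda_j=1$. The same statements hold in the mirrored problem, with $\rho^-$ in place of $\rho^+$.

If some adjacent ratio equals one, Lemma A.2(ii) applied to that pair shows that the limit is zero, as claimed. Otherwise (C5) holds at both endpoints for small $\bar u$, and Lemma A.2(i) gives (3) for $\max(M_n^+,M_n^-)$.

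Finally, (A.1) implies $\max_k|F_j(k)/n-A_j(k/n)|\to_p0$. By (1), $A_j-A_{j+1}$ is bounded away from zero on $[\bar u/2,1-\bar u/2]$. Hence $M_n=\max(M_n^+,M_n^-)$ w.p.a.1. ∎

**Proof of Proposition 2.** (i) The function $\mathbb P(Y=1\mid X_{I_j}=x)$ is continuous with values in $(0,1)$, and $1-e_j(u)$ is an average of it over a level set of $G_j$. These sets shrink to the extreme vertices as $u\to0$ and $u\to1$. This gives Assumptions 2(i)–(iii) and the formulas.

In each class, the density of $X$ is bounded and bounded away from zero. Given two models, one of them, say $l$, uses a predictor $X_a$ that the other, $j$, does not. The event $\mathcal T_{ly}(t)$ confines $X_a$ to within $O(t^{1/|I_l|})$ of an end of its range. The event $\mathcal T_{jy}(t)$ confines $X_{I_j}$ to a set of volume $O(t)$. This proves Assumption 3.

Let $v$ be the maximizing vertex of model $j$, and put $s(x)=\sum_{a\in I_j}|\beta^*_{ja}|\,|x_a-v_a|$. Then $U_j=\Gamma(s(X))$, where $\Gamma$ is the c.d.f. of $s(X)$. This function is continuous, positive for $s>0$, and asymptotic to a multiple of $s^{|I_j|}$ at zero. So for each $\varepsilon>0$ there is an $\varepsilon'>0$ such that $U_{ji'}\ge(1+\varepsilon)U_{ji}$ implies $s(X_{i'})\ge(1+\varepsilon')s(X_i)$.

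W.p.a.1 the estimated slopes have the right signs. The fitted index is then a strictly decreasing function of $\hat s(x)=\sum_a|\hat\beta_{ja}|\,|x_a-v_a|$, and $\hat s/s\to_p1$ uniformly. This and the same argument at the opposite vertex give Assumption 4.

(ii) For $u\in(0,1)$, write $\{U_2\le u\}=\{p(X)\ge c\}$. The sets $\{U_1\le u\}$ and $\{U_2\le u\}$ have equal probability, so
$$
A_1(u)-A_2(u)=E\Big[|p(X)-c|\,\big|1(U_1\le u)-1(U_2\le u)\big|\Big].
$$
This is positive, because the sets are cut out by distinct hyperplanes through the interior of the box. Assumption 2(iv) follows from (1).

Moreover, $p_2^+=\max p$ and $p_2^-=\min p$, while $p_1^\pm$ are averages of $p$ over faces on which it is not constant. Hence $0<\rho^\pm_{12}<1$. ∎

**Proof of Proposition 3.** The least squares slope vector of model $j$ is a positive multiple of $a_j=\widehat\Sigma_j^{-1}\hat\mu_j/D_j$, which we pad with zeros to length $d_L$. Let $\mathbf Z$ be the matrix of predictors centered within classes. Up to an increasing affine map, the fitted vector is $D_j\mathbf Y+\mathbf Za_j$. For $j\le l$,
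$$
n^{-1}(\mathbf Za_j)'(\mathbf Za_l)=a_j'\widehat\Sigma_La_l=D_j/D_l .
$$

Given $\mathbf Y$, the matrix $\mathbf Z$ is independent of the class means. Its law is invariant under orthogonal maps of the subspace orthogonal to $\mathbf 1$ and $\mathbf Y$, and these maps preserve $\widehat\Sigma_L$. So, given the class means and $\widehat\Sigma_L$, the tuple $(\mathbf Za_1,\dots,\mathbf Za_L)$ has an invariant law on the tuples with the displayed Gram matrix. The group acts transitively on such tuples, so this law is unique. The noise terms in (4) have an invariant law and the same Gram matrix. ∎

In the next two proofs put $\epsilon_n=n^{-1/2}\log n$. By Proposition 3 and Lemma A.3(i), it suffices to study (4) along deterministic sequences of labels and distances such that $|n_1/n-\pi|\le\epsilon_n$, $D_1\to\delta$, $D_L$ is bounded, and $\theta\ge n^{-3/5}$ for each adjacent pair.

**Proof of Proposition 4.** Passing to a subsequence, assume that each $D_j$ converges and that $(D_{j+1}-D_j)\sqrt{2\log n}\to\tau_j\in[0,\infty]$.

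*Case 1: all $\tau_j>0$.* Let $G_{ji}$ be (4) with $\zeta_l$ in place of $\tilde\zeta_l$. W.p.a.1 the two versions differ by at most $\epsilon_n$ in every coordinate. Define $U_j$ from $G_j$, whose survival function is $(1-\pi)\bar\Phi(c)+\pi\bar\Phi(c-D_j)$. We check (C1)–(C5) with $\bar u=n^{-1/4}$. The mirrored problem has the same form, with $\pi$ replaced by $1-\pi$.

Within a class, $G_j$ and $G_l$ have correlation $r=D_j/D_l$ for $j<l$, and $(1-r)\log n\to\infty$. For standard normals $\xi,\eta$ with this correlation and $a=\bar\Phi^{-1}(x/n)$,
$$
\mathbb P(\xi>a,\ \pm\eta>a)\le\bar\Phi\big(a\sqrt{2/(1+r)}\big)\le\bar\Phi(a)\exp\{-a^2(1-r)/4\}=o(1/n).
$$
This is Assumption 3. W.p.a.1 all $|G_{ji}|\le2\sqrt{\log n}$, and on that range the hazard rate of $G_j$ is $O(\sqrt{\log n})$. So $U_{ji'}\ge(1+\varepsilon)U_{ji}$ forces $G_{ji}-G_{ji'}$ to exceed a multiple of $(\log n)^{-1/2}$, and hence $2\epsilon_n$. With its mirror image, this is Assumption 4.

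For a generic distance $D$, let $c$ be the cutoff with alarm rate $u$, so that $A(u)=(1-\pi)\bar\Phi(c)$. The following hold as $u\to0$, uniformly for $D$ in compact subsets of $(0,\infty)$. First, $c\sim\sqrt{2\log(1/u)}$. Second, $A(u)=o(u)$ and $A(u)=u^{1+o(1)}$. Third, $d\log A/d\log u\to1$, because this derivative is the ratio of the normal hazard rate at $c$ to a weighted average of its values at $c$ and $c-D$. Hence $v_j(x)=n^{-1+o(1)}$, and (C2) and (C3) hold with $e_j=0$.

Implicit differentiation at fixed $u$ gives $\partial c/\partial D=\mathbb P(Y=1\mid G=c)$. Therefore
$$
-\frac{\partial\log A(u)}{\partial D}=\frac{\phi(c)}{\bar\Phi(c)}\,\mathbb P(Y=1\mid G=c).\tag{B.1}
$$
The right side is asymptotic to $\sqrt{2\log(1/u)}$ as $u\to0$. It is bounded away from zero for $u\le1/2$, since then $c\ge0$. Integrating over $[D_j,D_{j+1}]$ gives (C4) with $\lambda_j=\exp(-\tau_j)$, and also (C5). Lemma A.2(i) now yields the claimed limit for $\max(M_n^+,M_n^-)$.

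For $\bar u/2\le u\le1/2$, (B.1) gives $A_j(u)-A_{j+1}(u)\ge n^{-1/4-o(1)}$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and the bounded densities give $\max_k|F_j(k)/n-A_j(k/n)|=O_p(\epsilon_n)$. So w.p.a.1 there is no positive deficit in this range, nor in its mirror image.

*Case 2: some $\tau_j=0$.* The product tends to zero, and we must show that $M_n\to_p\infty$. Label this pair 1 and 2, and use (A.2). Put $s=\min\{\theta,(\log n)^{-1/2}\}$. Since $\Delta\asymp\theta^2$ and $\Delta\sqrt{\log n}\to0$, we have $\Delta=o(s)$. Also $\max_i|\omega_i|=o_p(s)$. Choose $\gamma\to0$ with $\gamma\ge1/\log n$ such that $\Delta+\max_i|\omega_i|\le\gamma s$ w.p.a.1.

Fix an integer $J$. For $h=1,\dots,J$, define $a_h>0$ by $n_0\psi(a_h)=\gamma^{-h/J}=:m_h$. Since $1\le m_h\le\log n$ and $\theta\ge n^{-3/5}$, Lemma A.3(iii) shows that $a_h$ exists, that $a_h\asymp\sqrt{\log n}$, and that $n\phi(a_h)s\asymp m_h$.

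Let $N_y^\xi(a)$ and $N_y^\eta(a)$ count the observations in class $y$ with $\xi_i>a$ and $\eta_i>a$. We use cutoff $a_h$ in model 1 and cutoff $a_h+2\gamma s$ in model 2.

The number of false alarms of model 2 minus that of model 1 is at least
$$
\big[N_0^\eta(a_h)-N_0^\xi(a_h)\big]-\big[N_0^\eta(a_h)-N_0^\eta(a_h+3\gamma s)\big].
$$
The second bracket is nonnegative with mean $O(\gamma m_h)=O(1)$. The first is a sum of bounded, centered i.i.d. terms with variance $2m_h\to\infty$. For $h<h'$, the covariance of the first brackets is at most $2m_h=o(\sqrt{m_hm_{h'}})$ in absolute value. After standardization they therefore converge to independent normals. With limiting probability at least $1-2^{-J}$, model 2 has at least $m$ more false alarms for some $h$.

The number of hits of model 1 minus that of model 2 is at least $N_1^\xi(a_h-d)-N_1^\eta(a_h-d+\gamma s)$. Round $a_h-d$ up to a point $g$ of a deterministic grid with mesh $\gamma s/2$. The difference is then at least
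$$
N_1^\xi(g)-N_1^\eta(g+\gamma s/2).\tag{B.2}
$$
W.p.a.1, $g$ is one of at most $n$ grid points within $D_1/2$ of $a_h-D_1$. For each such point, $n\phi(g)s\asymp m_h\phi(g)/\phi(a_h)\ge\exp(c\sqrt{\log n})$ for some $c>0$. The variable (B.2) has mean of exact order $\gamma n\phi(g)s$ and variance $O(n\phi(g)s)$. By Bernstein's inequality, it falls below half its mean with probability smaller than any power of $n$.

So w.p.a.1 model 2 has at least $m$ fewer hits for every $h$. Lemma 1(ii) gives $\liminf\mathbb P(M_n\ge m)\ge1-2^{-J}$, and $J$ is arbitrary. ∎

**Proof of Proposition 5.** By the DKW inequality, $\widehat R_j(t)=\bar\Phi(z_t-D_j)+O_p(\epsilon_n)$ uniformly on $T$. If $\theta>n^{-1/5}$, then $\Delta/\epsilon_n\to\infty$, so $\widehat R_2>\widehat R_1$ on $T$ w.p.a.1. We may therefore assume $n^{-3/5}\le\theta\le n^{-1/5}$. Put $\sigma=\sqrt{\theta/n}$ and $g_n=\theta/\log^2n$.

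*Step 1: an expansion.* Use (A.2). Let $S_y^\xi$ and $S_y^\eta$ be the empirical survival functions in class $y$, and put $W_y=S_y^\eta-S_y^\xi$.

Apply Bernstein's inequality to all intervals with endpoints in a grid of $n$ normal quantiles. It follows that w.p.a.1, for each of the four empirical distributions, every interval of normal probability $P$ has empirical probability
$$
P+O\big(\sqrt{P\log n/n}+\log n/n\big).\tag{B.3}
$$
In particular, $W_y$ changes by $o_p(\sigma)$ uniformly over intervals of length $O(g_n)$. By Lemma A.3(iii), $W_y(a)$ has mean zero and variance $O(\sigma^2)$. Bernstein's inequality on a grid with mesh $g_n$ thus gives $\sup|W_y|=O_p(\sigma\sqrt{\log n})$ on compact sets.

Let $a_t$ and $a_t'$ be the $(\lfloor n_0t\rfloor+1)$th largest values of $\xi$ and $\eta$ among the negatives. Both converge in probability to $z_t$, uniformly on $T$, and
$$
S_0^\eta(a_t)-S_0^\eta(a_t')=W_0(a_t).
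$$
With (B.3), this gives $\sup_T|a_t'-a_t|=O_p(\sigma\sqrt{\log n})$.

Put $b_n=\Delta+\sigma\sqrt{\log n}$. In the present range of $\theta$, each of $\sqrt{b_n\log n/n}$, $\log n/n$ and $b_n^2$ is $o(\sigma)$, and $\max_i|\omega_i|=o_p(\sigma)$. So the empirical probability of an interval of length $O_p(b_n)$ is its length times the normal density at an endpoint, up to $o_p(\sigma)$. In particular,
$$
a_t'-a_t=W_0(a_t)/\phi(a_t)+o_p(\sigma).
$$
Now $\widehat R_1(t)=S_1^\xi(a_t-d)$, while $\widehat R_2(t)$ lies between the two values $S_1^\eta(a_t'-d-\Delta\pm2\max_i|\omega_i|)$. Hence, uniformly on $T$,
$$
\frac{\widehat R_2(t)-\widehat R_1(t)}{\phi(a_t-d)}=\Delta-Z(a_t,d)+o_p(\sigma),\qquad Z(a,d)=\frac{W_0(a)}{\phi(a)}-\frac{W_1(a-d)}{\phi(a-d)}.\tag{B.4}
$$
Moving either argument of $Z$ by $O(g_n)$ changes it by $o_p(\sigma)$, uniformly on compact sets.

For deterministic bounded $a$ and deterministic $d\to\delta$, Lemma A.3(iii) gives $\operatorname{Var}Z(a,d)\sim2\phi(0)w(a)\sigma^2$. Put $x_n^2=4\phi(0)w_T\sigma^2\log(1/\theta)$. Since $\Delta\sim\delta\theta^2/2$,
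$$
\frac{\Delta^2}{x_n^2}\sim\frac{n\theta^3}{3C_T\log(1/\theta)}.
$$
The right side is increasing in $\theta$, and it tends to $c$ when $n\theta^3=cC_T\log n$. Thus, for some $\varepsilon'>0$ and all large $n$, we have $\Delta\ge(1+2\varepsilon')x_n$ in the first case of the proposition and $\Delta\le(1-2\varepsilon')x_n$ in the second.

*Step 2: above the threshold.* Here $\theta\ge n^{-1/3}$, so $|d-D_1|\le g_n$ w.p.a.1, and we may replace $d$ by $D_1$. Cover the range of $a_t$ by $O(1/g_n)$ grid points with mesh $g_n$, all within $o(1)$ of $[z_{t_U},z_{t_L}]$.

The summands of $Z$ are $O(1/n)$, and $x_n/n=o(\sigma^2)$. So at each grid point Bernstein's inequality gives
$$
\mathbb P\big(Z(a,D_1)>(1+\varepsilon')x_n\big)\le\theta^{(1+\varepsilon')^2-o(1)}.
$$
The sum of these bounds tends to zero. By (B.4), $\widehat R_2>\widehat R_1$ on $T$ w.p.a.1.

*Step 3: below the threshold.* Choose a nondegenerate closed interval in the interior of $[z_{t_U},z_{t_L}]$ on which $w\ge(1-\varepsilon')w_T$. Place in it points $a^{(h)}$ at spacing $\theta\log n$. Their number is of order $1/(\theta\log n)$.

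W.p.a.1 no observation has $|\eta_i-\xi_i|\ge\theta\log n$, so we may delete such observations from the sums defining $Z$. Each remaining observation contributes to $W_y(a)$ only if $a$ lies between $\xi_i$ and $\eta_i$. For a deterministic $d'$, it therefore contributes to at most one of the variables $Z(a^{(h)},d')$.

Fix $d'$ within $1/\log n$ of $D_1$. Replace the class sizes by independent Poisson variables with means $n_0$ and $n_1$, keeping the normalizations. The $Z(a^{(h)},d')$ become independent. Each is a linear combination of four independent Poisson counts with means of order $n\theta\ge n^{2/5}$. It is centered because $(\xi,\eta)$ is exchangeable, and its variance is asymptotically unchanged.

By Stirling's formula, a Poisson variable with mean $\mu$ deviates from its mean by at least $y\sqrt\mu$, in either given direction, with probability $\exp\{-(1+o(1))y^2/2\}$ when $y\to\infty$ and $y=o(\sqrt\mu)$. Require each of the four terms to contribute a share of $(1-\varepsilon')x_n$ proportional to its variance. Multiplying the four probabilities gives
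$$
\mathbb P\big(Z(a^{(h)},d')\ge(1-\varepsilon')x_n\big)\ge\theta^{1-\varepsilon'+o(1)}.
$$
Since $\theta\le n^{-1/5}$, the probability that this fails for every $h$ is at most $\exp(-n^{\varepsilon'/6})$ for large $n$.

The Poisson class sizes equal $(n_0,n_1)$ with probability of order $1/n$, so returning to fixed sizes multiplies this bound by $O(n)$. A union bound over at most $n$ values of $d'$ with mesh $g_n$ then covers the random $d$. Therefore, w.p.a.1,
$$
\max_hZ(a^{(h)},d)\ge(1-\varepsilon')x_n-o_p(\sigma).
$$
By (B.3), each $a^{(h)}$ is within $O(\log n/n)=o(g_n)$ of some $a_t$ with $t\in T$. So (B.4) is negative for some $t\in T$ w.p.a.1. ∎

**Proof of Proposition 6.** After partialling out the constant and the predictors of model 1, the added predictors span a uniformly distributed $q$-dimensional subspace of a space of dimension $n-1-d_1$. Hence $B$ has the $\operatorname{Beta}(q/2,(n-1-d_2)/2)$ distribution, and $nB=q(1+o(1))+O_p(\sqrt q)$.

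It follows that $Q_2\to_pQ$ and $D_1,D_2\to_p\delta$, so Assumption 6 holds. By (5),
$$
\theta^2=\frac BQ\,(1+o_p(1)),\qquad D_2-D_1=\frac{\delta B}{2Q}\,(1+o_p(1)).
$$
Part (i) now follows from Proposition 4 with $m=1$ and bounded convergence. Part (ii) follows from Proposition 5. ∎
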